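# Godunov's Barrier for Two-Layer Convolutional Networks: Channels versus Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Celledoni, Jackaman, Murari and Owren showed that a two-layer convolutional network with two ReLU channels can discretize linear advection to second order. We ask how many channels are needed if each Euler step must also conserve mass and obey the maximum principle. We consider $\partial_tu=\partial_xu+\partial_yu$ on a periodic $p\times p$ grid, at Courant number at most $1/2$. Suppose the network has a piecewise polynomial activation, $C$ channels, receptive radius $R\ll p$, and Lipschitz constant at most $\Lambda p$ with $\Lambda\ge1$. We prove that its worst-case consistency and prediction errors on smooth data are at least $p^{-1}(2R\Lambda)^{-O(C)}$. This extends Godunov's first-order barrier to nonlinear networks whose weights may depend on the grid. We then construct flux limiters with one hidden layer. For ReLU and $\mathrm{ReLU}^2$ with $3\times3$ filters, the number of channels needed for any consistency order strictly between one and two is $\Theta(1+\log p/\log\Lambda)$ when $\Lambda\ge(\log^*p)^2$ and $p$ is large. The same count holds within a factor $\log^*p$ for every $\Lambda$ above an absolute constant. With three layers, a constant number of channels suffices at bounded $\Lambda$.

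## 1 Introduction

A numerical method for a transport equation should be accurate, conserve mass, and keep the solution within the range of its initial values. Godunov's theorem [1] says that a linear scheme cannot meet the last requirement beyond first order, except when it is an exact shift. Harten, Hyman and Lax proved a corresponding barrier for nonlinear monotone schemes [2]. Flux limiters avoid both barriers by switching nonlinearly between a first-order and a second-order scheme [3, 4].

Convolutional neural networks offer another source of nonlinear schemes, since their filters can act as finite differences [5]. Celledoni, Jackaman, Murari and Owren [6] studied how small such a network can be. Their Theorem 2 represents any linear $3\times3$ scheme with two layers and two ReLU channels. Their Theorem 1 treats quadratic equations with the activation $\mathrm{ReLU}^2$, and their Corollary 1 deduces a local error bound of second order in space. They treat stability separately, through experiments with noise injection and norm projection. Their representation of advection is a linear map, so Godunov's theorem applies to it. The architecture is nonlinear, however, and other weights might turn it into a limiter.

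Our goal is to determine the cost of that improvement for the advection equation used in [6]. We require every Euler step, at Courant number at most $1/2$, to conserve mass and obey the maximum principle. Let $C$ be the number of channels, $R$ the receptive radius, and $\Lambda/\delta x$ a bound on the Lipschitz constant of the network, where $\Lambda\ge1$ and $\delta x=1/p$ is the mesh size. For piecewise polynomial activations and $R\ll p$, Theorem 1 shows that the worst-case error on smooth data is at least
$$\delta x\,(2R\Lambda)^{-\kappa C},$$
where $\kappa$ depends only on the activation. A fixed architecture can therefore reach an order above one only if $\Lambda$ grows like a power of $p$. For activations such as tanh, softplus and GELU, and fixed $R$, we show that a normalized weight norm must grow at least like $\log p$, regardless of the number of channels.

Theorem 2 gives a construction with $3\times3$ filters. For consistency orders in $(1,2)$, it matches the weight bound for ReLU. For ReLU and $\mathrm{ReLU}^2$, and $\Lambda$ above an absolute constant, it matches the channel bound up to a factor $O(1+\log^*p/\sqrt\Lambda)$. Here $\log^*p$ is the number of applications of $\log_2$ needed to bring $p$ down to at most one. Our lower bounds cover both consistency and long-time prediction. Our upper bounds, like the estimate in [6], concern the local error.

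Learned limiters have been studied in [7, 8]. In [7], the network receives a ratio of slopes and combines two classical limiters, so the switching mechanism is supplied from outside. Network representations of the Godunov flux appear in [9]. It is also known that one hidden ReLU layer cannot represent $\max\{0,x,y\}$ [10], and there are quantitative obstructions for the maximum and for other piecewise linear functions [11, 12]. Those results concern a prescribed target function. Here we must exclude every accurate and stable scheme, including schemes that resemble no classical limiter. We know of no earlier channel or weight bound for this problem.

Our starting point is the known fact that the odd part of a bias-free two-layer ReLU network is linear; see [13]. To allow mesh-dependent biases, we count the scales at which this property fails, in the spirit of quantitative differentiation [14]. We also use the standard fact that a local conservative rule has a local flux [15]. Our construction compares second and first differences, an idea familiar from hybrid schemes and limiters [16, 4]. The new point is to carry out this comparison with few channels in one hidden layer.

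Section 2 introduces the networks and the errors. Section 3 proves the lower bounds, and section 4 presents the construction. Section 5 shows that the barrier disappears if we drop an assumption or add a layer. Section 6 lists the remaining questions.

## 2 Residual networks for transported images

We consider
$$\partial_tu=\partial_xu+\partial_yu,\qquad u(t,x,y)=u_0(x+t,y+t),$$
on the periodic unit square. Let $\mathcal S$ be the set of periodic $C^3$ functions $u_0$ with values in $[0,1]$ whose partial derivatives of orders one to three are bounded by one in absolute value. Set $\delta x=1/p$ and $\delta t=\nu\,\delta x$, with $0<\nu\le1/2$. The exact frames are
$$U^m_{hk}=u(m\,\delta t,h\,\delta x,k\,\delta x).$$

**Problem:** Find the size that a two-layer network needs to approximate $U^m\mapsto U^{m+1}$ beyond first order, subject to the stability requirements below.

### 2.1 The vector field and the time step

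As in [6], we use
$$F(U)=\sum_{c=1}^CH_c*\sigma(K_c*U+b_c)+b_0,\qquad \mathcal N(U)=U+\delta t\,F(U),\tag{1}$$
with periodic convolutions, scalar biases, and $C\ge1$. The radii of the first-layer and second-layer filters sum to at most an integer $R\ge1$. Thus $R=2$ for two layers of $3\times3$ filters. All parameters may depend on $p$ and $\nu$. In the advection experiment of [6], a prediction of the unprojected network consists of five such steps, with $C=2$, $R=4$ and $\nu=0.4$.

Writing $|\cdot|_1$ for the sum of the absolute values of the entries, we define the weight norm
$$W=\delta x\sum_{c=1}^C|H_c|_1\,|K_c|_1.$$

### 2.2 Stability requirements

We impose the following conditions only for $U,V\in[0,1]^{p\times p}$.

- **(A1) Conservation:** $\sum_{h,k}F(U)_{hk}=0$.
- **(A2) Maximum principle:** $\min U\le\mathcal N(U)_{hk}\le\max U$ for all $h,k$.
- **(A3) Sensitivity at most $\Lambda$:** $\|F(U)-F(V)\|_\infty\le\Lambda\|U-V\|_\infty/\delta x$, where $\Lambda\ge1$.

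Standard finite difference schemes for this equation have bounded $\Lambda$. By locality, a Lipschitz bound in the Frobenius norm implies (A3) with an extra factor $2R+1$.

### 2.3 Error measures

Let $\|U\|=p^{-2}\sum_{h,k}|U_{hk}|$. The consistency error and the prediction error are
$$\mathcal T=\sup_{u_0\in\mathcal S}\frac{\|\mathcal N(U^0)-U^1\|}{\delta t},\qquad
\mathcal E=\sup_{u_0\in\mathcal S}\ \max_{m\delta t\le1}\|\mathcal N^m(U^0)-U^m\|.$$
Lower bounds in this norm also hold for the root mean square error and the maximum error.

## 3 Lower error bounds for two-layer networks

Throughout this section, (A1)–(A3) hold and $p\ge p_0R$, where $p_0\ge48$ is a sufficiently large absolute constant. The symbol $\kappa$ denotes constants depending only on $\sigma$.

### 3.1 Reduction to one dimension

Put $D=2R+1$, and consider frames $U_{hk}=v_h$. The network step becomes $v_j\mapsto v_j+\nu f_j(v)$, where $f_j(v)=f(v_{j-R},\dots,v_{j+R})$ and
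$$f(z)=\delta x\,b_0+\sum_{c=1}^C\sum_kh_{c,k}\,\sigma(w_{c,k}\cdot z+b_c).\tag{2}$$
For each $c$ there are at most $D$ vectors $w_{c,k}\in\mathbb R^D$. They are translates of the vector of row sums of $K_c$, padded with zeros. In particular, they have the same sum of entries and the same norm $|w_c|_1$. Moreover, $\sum_{c,k}|h_{c,k}|\,|w_c|_1\le W$.

The function $f$ is $\Lambda$-Lipschitz on $[0,1]^D$ in the maximum norm. We identify a scalar $\gamma$ with the constant vector $\gamma\mathbf 1$, and denote the coordinate vectors by $e_{-R},\dots,e_R$. For arguments in $[0,1]^D$ and $\lambda\ge0$, condition (A2) gives
$$f(\gamma)=0,\qquad f(\gamma+\lambda e_k)\ge0\ge f(\gamma-\lambda e_k)\quad(k\ne0).\tag{3}$$

### 3.2 Approximate linearity at most scales

Fix $0<\varepsilon\le1$ and a finite set $Z\subset[-D,D]^D$ containing zero. We call a pair
$$(\gamma,\lambda)\in[1/4,3/4]\times(0,1/(8D)]$$
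*good* if there is a linear functional $L$ such that
$$|f(\gamma+\lambda z)-f(\gamma-\lambda z)-\lambda L(z)|\le\varepsilon\lambda\qquad\text{for all }z\in Z.\tag{4}$$
Otherwise the pair is *bad*. The good pairs form a relatively closed set, since (4) bounds the distance of a continuously varying vector from a fixed subspace of $\mathbb R^Z$. We measure sets of scales with the logarithmic measure $d\lambda/\lambda$.

**Lemma 1.** *Let $\sigma$ be piecewise polynomial with finitely many pieces. For each $\gamma$, the bad scales have logarithmic measure at most $\kappa C\log(2D|Z|\Lambda/\varepsilon)$.*

*Proof.* Away from its breakpoints $t_r$, write
$$\sigma(t)=Q_0(t)+\sum_rQ_r(t)\,\mathbb 1_{t>t_r}$$
with polynomials $Q_r$. We ignore channels with $|w_c|_1=0$, since they are constant. Put $\beta_c=b_c+\gamma\,w_{c,k}\cdot\mathbf 1$, which does not depend on $k$.

We first move the test vectors away from the hyperplanes $w_{c,k}^\perp$. Let $\varepsilon'=\varepsilon/(8\Lambda)$, draw one vector $\xi$ uniformly from $[-1,1]^D$, and set
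$$z'=z+\varepsilon'\xi,\qquad \eta_c=\min_{k,\ z\in Z}\frac{|w_{c,k}\cdot z'|}{|w_c|_1}.$$
Each $w_{c,k}$ has an entry of size at least $|w_c|_1/D$. Conditioning on the other coordinates of $\xi$ and taking a union bound gives $\mathbb P(\eta_c\le x)\le D^2|Z|x/\varepsilon'$. Hence $\mathbb E\log(1/\eta_c)\le1+\log(D^2|Z|/\varepsilon')$. We can therefore fix $\xi$ such that
$$\sum_c\log(2D/\eta_c)\le\kappa C\log(2D|Z|\Lambda/\varepsilon).\tag{5}$$

For $\beta_c\ne t_r$, define the transition interval
$$I_{c,r}=\frac{|\beta_c-t_r|}{|w_c|_1}\left[\frac1{2D},\frac1{\eta_c}\right].$$
Consider the indicators $\chi_\pm$ of the inequalities $\beta_c\pm s\,w_{c,k}\cdot z'>t_r$, for $s>0$. Since $\|z'\|_\infty\le2D$, both equal $\mathbb 1_{\beta_c>t_r}$ when $s$ lies below $I_{c,r}$. Above $I_{c,r}$, they are the indicators of $\pm w_{c,k}\cdot z'>0$, so they sum to one. The latter description holds for all $s>0$ if $\beta_c=t_r$. In every case, $\chi_++\chi_-$ is independent of $z$.

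On an interval of scales that avoids all the $I_{c,r}$, the function
$$\pi_z(s)=f(\gamma+sz')-f(\gamma-sz')$$
is thus a polynomial, of degree bounded in terms of $\sigma$. Its coefficient of $s$ is
$$\sum_{c,k}h_{c,k}\Big(2Q_0'(\beta_c)+\sum_rQ_r'(\beta_c)(\chi_++\chi_-)\Big)\,w_{c,k}\cdot z'=:L(z'),$$
where the linear functional $L$ does not depend on $z$.

Let $\Gamma\ge4$, and suppose that $[\lambda/\Gamma,\Gamma\lambda]$ lies in $(0,1/(8D)]$ and avoids all transition intervals. On this interval, $|\pi_z(s)|\le4D\Lambda s$. Write $\pi_z(s)=\sum_i\pi_{z,i}s^i$. By equivalence of norms on polynomials of bounded degree,
$$|\pi_{z,i}|\le\kappa D\Lambda\,s_0^{1-i}\qquad\text{whenever }[s_0,2s_0]\subset[\lambda/\Gamma,\Gamma\lambda].$$
Take $s_0=\lambda/\Gamma$ for $i=0$, and $s_0=\Gamma\lambda/2$ for $i\ge2$. This gives
$$|\pi_z(\lambda)-\lambda L(z')|\le\kappa D\Lambda\lambda/\Gamma\le\varepsilon\lambda/4,$$
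once $\Gamma$ is a sufficiently large multiple of $D\Lambda/\varepsilon$.

Replacing $z'$ by $z$ in $\pi_z(\lambda)$ changes it by at most $2\Lambda\varepsilon'\lambda=\varepsilon\lambda/4$. Thus
$$|f(\gamma+\lambda z)-f(\gamma-\lambda z)-\lambda L(z)-\lambda L(\varepsilon'\xi)|\le\varepsilon\lambda/2.$$
The choice $z=0$ gives $|L(\varepsilon'\xi)|\le\varepsilon/2$, and (4) follows.

The excluded scales have logarithmic measure at most
$$\log\Gamma+\sum_{c,r}\big(\log(2D/\eta_c)+2\log\Gamma\big).$$
Now apply (5). ∎

The next lemma replaces the number of channels by the weight norm.

**Lemma 2.** *Let $\sigma$ be Lipschitz, and let $\sigma'$ have finite total variation $V_\sigma$. For each $\gamma$, the bad scales have logarithmic measure at most $DV_\sigma W/\varepsilon$.*

*Proof.* Define $\beta_c$ as above. On $(0,\infty)$, let $\varsigma_c$ be the right-continuous version of $s\mapsto\sigma'(\beta_c+s)+\sigma'(\beta_c-s)$. Its variation is at most $V_\sigma$. For $|y|\le Y$,
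$$|\sigma(\beta_c+y)-\sigma(\beta_c-y)-\varsigma_c(Y)y|
\le\int_0^Y|\varsigma_c(s)-\varsigma_c(Y)|\,ds
\le\int_{(0,Y]}t\,|d\varsigma_c|(t)=:\Delta_c(Y).$$
Fubini's theorem gives $\int_0^\infty\Delta_c(Y)Y^{-2}\,dY\le V_\sigma$.

Apply this to each term of (2), with $Y=D|w_c|_1\lambda$. For a suitable $L$, the left side of (4) is at most
$$\Delta(\lambda)=\sum_{c,k}|h_{c,k}|\,\Delta_c(D|w_c|_1\lambda),\qquad\text{and}\qquad\int_0^\infty\frac{\Delta(\lambda)}{\lambda}\frac{d\lambda}{\lambda}\le DV_\sigma W.$$
Markov's inequality finishes the proof. ∎

### 3.3 Mass balance between two ramps

For $|\tau|\le1/2$, define the truncated ramp
$$y^\tau_k=\begin{cases}k+\tau,&-R\le k<R,\\0,&\text{otherwise.}\end{cases}$$
Split $[-1/2,1/2]$ into $J=\lceil16R\Lambda\rceil$ equal intervals. From now on, $\varepsilon=1/(64R^3)$, and $Z$ consists of $0$, $\mathbf 1$, the vectors $e_k$, and the windows
$$(y^\tau_{j-R},\dots,y^\tau_{j+R}),\qquad 0\le j<2R,$$
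where $\tau$ runs through the $J$ midpoints. Then $|Z|\le39R^2\Lambda$. We also set
$$S_{\gamma,\lambda}(\tau)=\sum_{j=0}^{2R-1}\big(f_j(\gamma+\lambda y^\tau)-f_j(\gamma-\lambda y^\tau)\big).$$

**Lemma 3.** *Let $a,a'$ be integers with $4R\le a'-a\le p-2R$. For $v\in[0,1]^p$, extended periodically, put*
$$\Sigma(v)=\sum_{j=a}^{a'-1}f_j(v),\qquad E=\{a+k,\ a'+k:\ -R\le k<R\}.$$

1. *For $v,\hat v\in[0,1]^p$, we have $|\Sigma(v)-\Sigma(\hat v)|\le4R\Lambda\max_{j\in E}|v_j-\hat v_j|$.*
2. *If $v_{a+k}=\gamma+\lambda(k+\tau)$ and $v_{a'+k}=\gamma-\lambda(k+\tau)$ for $-R\le k<R$, then $\Sigma(v)=S_{\gamma,\lambda}(\tau)$.*
3. *If $(\gamma,\lambda)$ is good, then $\int_{-1/2}^{1/2}S_{\gamma,\lambda}(\tau)\,d\tau\le\lambda/8$.*

*Proof.* By (A1), we also have $\Sigma(v)=-\sum_{j=a'}^{a+p-1}f_j(v)$. Every coordinate outside $E$ is absent from one of these two expressions. Hence $\Sigma$ depends only on the coordinates in $E$. These enter only $4R$ terms of the first expression, which proves part 1.

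For part 2, replace all coordinates outside $E$ by $\gamma$. Since $f(\gamma)=0$,
$$\Sigma(v)=\sum_{j=0}^{2R-1}f_j(\gamma+\lambda y^\tau)+\sum_{j=-2R}^{-1}f_j(\gamma-\lambda y^\tau).$$
Condition (A1), applied to the single ramp $\gamma-\lambda y^\tau$, turns the second sum into $-\sum_{j=0}^{2R-1}f_j(\gamma-\lambda y^\tau)$.

For part 3, write the functional in (4) as $L(z)=\sum_{|k|\le R}\alpha_kz_k$. By (3),
$$\Big|\sum_k\alpha_k\Big|\le\varepsilon,\qquad\alpha_k\ge-\varepsilon\quad(k\ne0).$$
For $|k|\le R$, direct summation gives
$$\sum_{j=0}^{2R-1}y^\tau_{j+k}=Y_\tau-\frac{k(k-1)}2-k\tau,\qquad Y_\tau=\sum_{l=0}^{R-1}(l+\tau).$$
Here $|Y_\tau|\le R^2$. The numbers $k(k-1)/2$ are nonnegative, vanish at $k=0$, and sum to at most $R^3$. At each midpoint $\tau$, therefore,
$$S_{\gamma,\lambda}(\tau)\le\lambda\Big((R^2+R^3+2R)\varepsilon-\tau\sum_kk\alpha_k\Big).$$
The midpoints have mean zero, so the average of these values is at most $\lambda/16$. The function $S_{\gamma,\lambda}$ is $4R\Lambda\lambda$-Lipschitz. Its integral differs from that average by at most $R\Lambda\lambda/J\le\lambda/16$. ∎

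### 3.4 From the mass balance to the errors

For the exact solution, the quantity corresponding to the integral in Lemma 3 is close to $(1-\nu)\lambda$. We now follow this discrepancy in a window that moves with the solution.

**Lemma 4.** *Suppose that, for every $\gamma$, the bad scales have logarithmic measure at most $B$, where $B\ge1$. Then, with an absolute constant $c_0>0$,*
$$\min\{\mathcal T,\mathcal E\}\ge\frac{c_0e^{-4B}}{8000R^2\Lambda}\,\delta x.$$

*Proof.* Fix a smooth 1-periodic function $g_0$ with $g_0(x)=x$ for $|x|\le1/8$ and $g_0(x)=0$ for $1/6\le|x|\le1/2$. Put $p_*=\lfloor p/2\rfloor$ and
$$g(x)=g_0(x)-g_0(x-p_*\delta x).$$
Choose an absolute constant $c_0\in(0,1]$ such that $c_0g$ and its first three derivatives are bounded by $1/4$.

*Choice of the data.* Averaging over $[c_0e^{-4B}\delta x,\,c_0\delta x]$ with the logarithmic measure, we find a scale $\lambda$ in this interval for which the bad values of $\gamma$ have Lebesgue measure at most $1/8$. Next, average over $\gamma_0\in[1/4,1/2]$. For some $\gamma_0$, the pair $(\gamma_0+\lambda r,\lambda)$ is good for at least half of the integers $0\le r\le p/16$. Let $G$ be the set of these integers, so that $|G|\ge p/32$.

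Let $\omega$ be uniform on $[-1/2,1/2)$, and set
$$V(s)=\gamma_0+\lambda p\,g(s\,\delta x),\qquad u_0(x,y)=V(px+\omega).$$
Then $u_0\in\mathcal S$, and the exact frames are $v^m_j=V(j+\omega+m\nu)$.

*The local error.* Write $\omega+m\nu=n_m+\tau_m$, with $n_m\in\mathbb Z$ and $\tau_m\in[-1/2,1/2)$. Each $\tau_m$ is uniformly distributed. For $r\in G$, put
$$a_m=r-n_m,\qquad a'_m=p_*-r-n_m.$$
Since $p\ge48R$, part 2 of Lemma 3 applies to $v^m$ with these endpoints, with $\gamma=\gamma_0+\lambda r$ and $\tau=\tau_m$.

The exact change of mass in this window is
$$\sum_{j=a_m}^{a'_m-1}(v_j^{m+1}-v_j^m)=\int_0^\nu\sum_{j=r}^{p_*-r-1}V'(j+\tau_m+t)\,dt.$$
By the midpoint rule, the integrand differs from
$$V(p_*-r-\tfrac12+\tau_m+t)-V(r-\tfrac12+\tau_m+t)=\lambda(1-2\tau_m-2t)$$
by at most $p\|V'''\|_\infty/24=\lambda\|g_0'''\|_\infty/(24p)$. This is at most $\lambda/8$ if $p_0$ is large enough. Consequently,
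$$X_m:=\sum_{j=a_m}^{a'_m-1}\big(v^{m+1}-\mathcal N(v^m)\big)_j
\ge\nu\Big(\lambda\big(\tfrac78-\nu-2\tau_m\big)-S_{\gamma,\lambda}(\tau_m)\Big).$$
Part 3 of Lemma 3 and $\nu\le1/2$ give
$$\mathbb E X_m\ge\nu\lambda/4.\tag{6}$$
Taking $m=0$ proves $\mathcal T\ge\lambda/4$.

*The prediction error.* Let $\epsilon^m=v^m-\mathcal N^m(v^0)$, and define
$$Y_m=\sum_{j=a_m}^{a'_m-1}\epsilon^m_j,\qquad
\zeta_m=\sum_{|k|\le R}\big(|\epsilon^m_{a_m+k}|+|\epsilon^m_{a'_m+k}|\big).$$
All predicted frames have values in $[0,1]$ by (A2). At each step, the window either stays fixed or moves one cell to the left. Part 1 of Lemma 3 therefore gives
$$Y_{m+1}\ge Y_m+X_m-4\nu R\Lambda\,\zeta_m-(n_{m+1}-n_m)\zeta_{m+1}.\tag{7}$$

Put $N=\lfloor1/\delta t\rfloor$. Then $p/2\le N\nu\le p$, $n_0=0$, and $n_N\le p$. We also have
$$Y_0=0,\qquad|Y_N|\le p\,\mathcal E,\qquad\sum_{r\in G}\zeta_m\le2Dp\,\mathcal E\quad(m\le N).$$
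Summing (7) over $m<N$ and $r\in G$ yields
$$\sum_{r\in G}\sum_{m<N}X_m\le p^2\mathcal E\big(1+2D(4R\Lambda+1)\big)\le31R^2\Lambda p^2\mathcal E.$$
By (6), the expectation of the left side is at least $p^2\lambda/256$. Hence $\mathcal E\ge\lambda/(8000R^2\Lambda)$. Finally, $\lambda\ge c_0e^{-4B}\delta x$. ∎

**Theorem 1.** *There is an absolute constant $p_0$ with the following property. Let $p\ge p_0R$ and $0<\nu\le1/2$, and let the network (1) satisfy (A1) and (A2).*

1. *If $\sigma$ is piecewise polynomial with finitely many pieces and (A3) holds, then*
$$\min\{\mathcal T,\mathcal E\}\ge\delta x\,(2R\Lambda)^{-\kappa C}.$$
2. *If $\sigma$ is Lipschitz and $\sigma'$ has finite total variation, then, for any number of channels,*
$$\min\{\mathcal T,\mathcal E\}\ge\delta x\,\exp\big(-\kappa R^4(1+W)\big).$$

*In both cases, $\kappa$ depends only on $\sigma$.*

*Proof.* In the first case, Lemma 1 allows $B=\kappa C\log(2R\Lambda)$. In the second, (A3) holds with $\Lambda=\max\{1,\mathrm{Lip}(\sigma)W\}$, and Lemma 2 allows $B=1+192R^4V_\sigma W$. Apply Lemma 4 and enlarge $\kappa$. ∎

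Part 1 covers ReLU, LeakyReLU and all powers of ReLU, with no bound on individual weights. Part 2 covers ReLU, tanh, the sigmoid, softplus, SiLU and GELU.

**Remark.** The barrier is not caused by the Euler method. Suppose that $F$ satisfies (A1) and (A3), is nonpositive at global maxima of $U$, and is nonnegative at global minima. Raising $U_{hk}$ to $\max U$ shows that $F(U)_{hk}\le\Lambda(\max U-U_{hk})/\delta x$, and a similar bound holds from below. Thus (A2) holds for $\nu\le1/\Lambda$. Theorem 1 is uniform in $\nu$, so letting $\nu\to0$ gives the same prediction bounds for the exact flow of $F$.

## 4 Constructing stable networks of higher order

We work along each periodic diagonal of the grid. Denote its entries by $U_j$, and put
$$d_j=U_{j+1}-U_j,\qquad s_j=d_{j+1}-d_j,\qquad\bar\nu=\nu(1-\nu)/2.$$
We consider the conservative schemes
$$\mathcal N(U)_j=U_j+\nu d_j-\bar\nu\big(\phi(d_j,s_j)-\phi(d_{j-1},s_{j-1})\big).\tag{8}$$
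The choice $\phi=0$ gives the upwind scheme, and $\phi(d,s)=d$ gives the Lax–Wendroff scheme.

### 4.1 A limiter with one hidden layer

Write $t_+=\mathrm{ReLU}(t)$, and let
$$[t]_\ell=(t+\ell)_+-(t-\ell)_+-\ell$$
be the projection of $t$ onto $[-\ell,\ell]$. Fix $p\ge16$, a real number $\rho\ge8$, an integer $M\ge1$, and $\ell_0\in[\delta x^3,2\delta x^3]$. Define
$$n=\lceil3\log_\rho p\rceil+5,\qquad\ell_i=\ell_0\rho^{i/M},\qquad t_i=1+\{i\sqrt2\},$$
where the braces denote the fractional part. Our limiter is
$$\phi(d,s)=d-[d]_{\ell_0}+\frac1{8M}\sum_{i=1}^{nM}\sum_\pm\Big([d\pm\rho^5t_is]_{\ell_i}-[d\pm t_is]_{\ell_i}\Big).\tag{9}$$
The thresholds $\ell_i$ place a transition in every range of scales, as Lemma 1 suggests. The sum vanishes when $s=0$ and adds viscosity when $|s|$ is comparable to $|d|$. The factors $t_i$ and the parameter $M$ serve only to keep the Lipschitz constant small.

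**Lemma 5.** *We can write $\phi(d,s)=\theta(d,s)\,d$, where $-2\le\theta\le1$, and $\theta\le0$ whenever $|d|\le2|s|\le4$.*

*Proof.* We have $\phi(0,s)=0$, and set $\theta(0,s)=0$. For $d\ne0$, let $\xi$ be uniform on $[-1,1]$ and define $P_\ell(d,y)=\mathbb P(|y+\xi d|\le\ell)$. This is the normalized overlap of two intervals, and it is nonincreasing in $|y|$. Moreover,
$$[d+y]_\ell+[d-y]_\ell=2d\,P_\ell(d,y).\tag{10}$$
Hence $\theta=(1-\ell_0/|d|)_+-\mu$, where
$$\mu=\frac1{4M}\sum_{i=1}^{nM}\big(P_{\ell_i}(d,t_is)-P_{\ell_i}(d,\rho^5t_is)\big).$$
Every summand is nonnegative, so $\theta\le1$.

To bound $\mu$ from above, put $X=(|s|+|d|)/|s+\xi d|$. Considering the cases $|s|\le|d|$ and $|s|>|d|$ gives $\mathbb P(X\ge x)\le2/x$. Thus $\mathbb E\log X\le1+\log2<\log\rho$. Since $1\le t_i\le2$,
$$\begin{aligned}
4M\mu&\le\sum_i\big(P_{\ell_i}(d,s)-P_{\ell_i}(d,2\rho^5s)\big)\\
&\le\mathbb E\,\#\{i:\ |s+\xi d|\le\ell_i<2\rho^5(|s|+|d|)\}\\
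&\le1+M\,\mathbb E\log_\rho(2\rho^5X)\le8M.
\end{aligned}$$
This proves $\theta\ge-2$.

Finally, suppose that $|d|\le2|s|\le4$. If $|d|\le\ell_0$, then $\theta=-\mu\le0$. Otherwise, the interval $[4|s|,4\rho^4|s|]$ lies in $(\ell_0,\ell_{nM}]$, because $\ell_{nM}\ge\rho^5$. It contains at least $4M$ thresholds. Each of them satisfies
$$t_i|s|+|d|\le\ell_i<\rho^5t_i|s|-|d|,$$
so its summand in $\mu$ equals one. Hence $\mu\ge1$ and $\theta\le0$. ∎

**Lemma 6.** *The Lipschitz constant of (9) on $\mathbb R^2$ is $O\big(\rho^5(1+M^{-1}\log^*p)\big)$, with an absolute implied constant.*

The proof is a counting argument, given in appendix A.

### 4.2 Error analysis for the limited scheme

Let $u_0\in\mathcal S$. Along a diagonal, its second and third derivatives are bounded by $4$ and $8$. The samples therefore satisfy
$$|s_j|\le4\delta x^2,\qquad|s_{j+1}-s_j|\le\eta:=8\delta x^3.$$
The Lax–Wendroff step is quadratic interpolation, with error at most $\frac43\nu\,\delta x^3$. Put $\chi_j=d_j-\phi(d_j,s_j)$. Every scheme of the form (8) then satisfies
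$$\mathcal T\le\frac43\delta x^2+\frac12\sup\sum_{j=1}^p|\chi_j-\chi_{j-1}|,\tag{11}$$
where the supremum is over $u_0\in\mathcal S$ and over the diagonals. The next lemma controls the cells where $d_j$ crosses a threshold.

**Lemma 7.** *For $u_0\in\mathcal S$, $\ell\in\mathbb R$ and $K\ge1$, on each diagonal,*
$$\sum_{\substack{1\le j\le p\\|d_j-\ell|<K|s_j|}}|s_j|\le208K\,\delta x^2.$$

*Proof.* Extend the sequences periodically. For each $j$ with $|d_j-\ell|<K|s_j|$, let
$$I_j=\{i\in\mathbb Z:\ |i-j|\le|s_j|/(2\eta)\}.$$
Then $|I_j|\ge|s_j|/(2\eta)$, and $1/2\le s_i/s_j\le3/2$ on $I_j$.

Fix $i$, and consider the intervals $I_j$ that contain it. On their union, the sequence $d$ is monotone, with steps of size at least $|s_i|/3$. Their centers satisfy $|d_j-\ell|<2K|s_i|$. There are therefore at most $12K+1\le13K$ such intervals. Double counting over one period gives
$$\sum_j|s_j|\le2\eta\sum_j|I_j|\le26Kp\,\eta=208K\,\delta x^2.\qquad∎$$

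**Theorem 2.** *There is an absolute constant $A\ge1$ with the following property. Let $p\ge16$, $0<\nu\le1/2$, $\rho\ge8$, and let $M\ge1$ be an integer. There is a ReLU network (1) with $3\times3$ filters that satisfies (A1)–(A3), with*
$$C\le AM\Big(1+\frac{\log p}{\log\rho}\Big),\qquad
\Lambda\le A\rho^5\Big(1+\frac{\log^*p}M\Big),$$
$$\mathcal T\le A\rho^{10}\delta x^2\log p,\qquad W\le A\rho^5\log p.$$
*The same statement, without the bound on $W$, holds for $\mathrm{ReLU}^2$.*

*Proof.* We use (8) with the limiter (9).

*Representation.* We have $d-[d]_{\ell_0}=(d-\ell_0)_+-(-d-\ell_0)_+$. Thus $\phi(d_j,s_j)$ is a linear combination of $8nM+2$ ReLUs of affine functions of $U_j,U_{j+1},U_{j+2}$. Each is a $3\times3$ channel evaluated at pixel $j+1$. One more channel carries $U=U_+$. The second layer takes the differences in (8). This gives $C=8nM+3$ and $W=O(\rho^5n)$. Condition (A1) follows by telescoping, and Lemma 6 gives (A3).

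*Maximum principle.* Put $\theta_j=\theta(d_j,s_j)$. Then
$$\mathcal N(U)_j=U_j+(\nu-\bar\nu\theta_j)d_j+\bar\nu\theta_{j-1}d_{j-1}.\tag{12}$$
Since $\bar\nu\le\min\{\nu,1/8\}$, Lemma 5 gives $\nu-\bar\nu\theta_j\in[0,3/4]$. If $\theta_{j-1}\le0$, then $-\bar\nu\theta_{j-1}\in[0,1/4]$, and (12) is a convex combination of $U_{j-1},U_j,U_{j+1}$.

Suppose instead that $\theta_{j-1}>0$. We have $|s_{j-1}|\le2$, so Lemma 5 gives $|d_j-d_{j-1}|<|d_{j-1}|/2$. Hence $0<d_{j-1}/d_j<2$. The last term of (12) is then $d_j$ times a number in $[0,1/4]$, and (12) is a convex combination of $U_j$ and $U_{j+1}$. This proves (A2).

*Consistency.* We use the identity
$$[d+y]_\ell+[d-y]_\ell-2[d]_\ell=(|y|-|d+\ell|)_+-(|y|-|d-\ell|)_+.$$
With $K=2\rho^5$, it gives
$$|\chi_j|\le\ell_0+\frac1{4M}\sum_{i=1}^{nM}\sum_\pm\big(K|s_j|-|d_j\pm\ell_i|\big)_+.$$
By Lemma 7, $\sum_j|\chi_j|\le(2+104nK^2)\,\delta x^2$. Since $n=O(\log p)$, the bound on $\mathcal T$ follows from (11).

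*The activation $\mathrm{ReLU}^2$.* Average the network over $\ell_0=t\,\delta x^3$, for $1\le t\le2$. By convexity, this preserves (A1)–(A3) and the bound on $\mathcal T$. Each limiter channel becomes two $\mathrm{ReLU}^2$ channels, because
$$\int_1^2(y+t\beta)_+\,dt=\frac{(y+2\beta)_+^2-(y+\beta)_+^2}{2\beta}\qquad(\beta\ne0).$$
For the remaining channel, use $U=\frac12\big((U+1)_+^2-U_+^2-1\big)$ on $[0,1]$. ∎

Combining the two theorems gives the cost of passing the barrier.

**Corollary 1.** *There is an absolute constant $\Lambda_0$ with the following property. Fix $1<q<2$, let $p$ be sufficiently large in terms of $q$, and let $0<\nu\le1/2$. Consider networks (1) with $3\times3$ filters that satisfy (A1), (A2) and $\mathcal T\le\delta x^q$.*

1. *For ReLU or $\mathrm{ReLU}^2$, the least number $C_*$ of channels compatible with sensitivity $\Lambda\ge\Lambda_0$ satisfies*
$$1+\frac{\log p}{\log\Lambda}\ \lesssim\ C_*\ \lesssim\ \Big(1+\frac{\log p}{\log\Lambda}\Big)\Big(1+\frac{\log^*p}{\sqrt\Lambda}\Big).$$
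2. *For ReLU, the infimum of $W$, with no restriction on the channels or the sensitivity, is $\Theta(\log p)$.*

*The implied constants depend only on $q$.*

*Proof.* Both lower bounds follow from Theorem 1 with $R=2$, together with $C\ge1$.

For the upper bound in part 1, apply Theorem 2 with
$$\Lambda'=\min\{\Lambda,p^{(2-q)/2}\},\qquad\rho^5=\frac{\sqrt{\Lambda'}}{2A},\qquad M=\Big\lceil\frac{\log^*p}{\sqrt\Lambda}\Big\rceil.$$
For large $\Lambda_0$ and $p$, we have $\rho\ge\max\{8,(\Lambda')^{1/20}\}$. The sensitivity is at most $\frac12\sqrt\Lambda(1+\sqrt\Lambda)\le\Lambda$, and $\mathcal T\le\Lambda'\delta x^2\log p\le\delta x^q$. The channel bound follows from
$$\frac{\log p}{\log\Lambda'}\le\frac{\log p}{\log\Lambda}+\frac2{2-q}.$$
For part 2, take $\rho=8$ and $M=1$. ∎

## 5 The role of the assumptions

Corollary 1 shows that the sensitivity cannot be omitted from part 1 of Theorem 1: if $\Lambda$ is a positive power of $p$, a bounded number of channels gives any order below two. The maximum principle cannot be omitted either, since the Lax–Wendroff scheme has a two-channel representation by [6, Theorem 2]. We now examine conservation and depth. In both propositions, $p\ge16$ and $0<\nu\le1/2$.

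### 5.1 Dropping conservation

**Proposition 1.** *There is a ReLU network (1) with seven channels, $3\times3$ filters and $W=O(1)$ that satisfies (A2) and $\mathcal T=O(\delta x^{3/2})$.*

*Proof.* Put $\ell=4\delta x^2$, and define
$$\mathcal N(U)_j=U_j+\nu d_j-\bar\nu\Big([s_{j-1}]_\ell-\tfrac12[s_{j-1}+d_j]_{2\ell}-\tfrac12[s_{j-1}-d_j]_{2\ell}\Big).$$
This uses six channels for the projections and one for $U$. By (10), the expression in parentheses equals $\theta s_{j-1}$, where
$$\theta=\min\{1,\ell/|s_{j-1}|\}-P_{2\ell}(s_{j-1},d_j)\in[-1,1].$$
We set $\theta=0$ when $s_{j-1}=0$.

If $|d_j|\le|s_{j-1}|$, the interval with center $d_j$ and radius $|s_{j-1}|$ contains zero. Its overlap with $[-2\ell,2\ell]$ has length at least $\min\{2|s_{j-1}|,2\ell\}$, so $\theta\le0$. Thus $\theta>0$ implies $0<d_{j-1}/d_j<2$. The argument following (12), with both ratios $\theta_j$ and $\theta_{j-1}$ replaced by $\theta$, proves (A2).

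For data in $\mathcal S$, we have $|s_{j-1}|\le\ell$. The step therefore differs from Lax–Wendroff by at most $\bar\nu|s_{j-1}|$, and only where $|d_{j-1}|\le4\ell$. Among these cells, those with $|s_{j-1}|\le\delta x^{5/2}$ contribute $O(\delta x^{3/2})$ to $\mathcal T$. The others contribute the same amount by Lemma 7, applied with threshold zero and $K=16\delta x^{-1/2}$. ∎

### 5.2 Adding a layer

With three layers, the classical minmod limiter [4] becomes available. We verify its properties in our error norm for comparison.

**Proposition 2.** *There is a three-layer convolutional ReLU vector field, with $3\times3$ filters and hidden layers of two and three channels, that satisfies (A1)–(A3) with $\Lambda=O(1)$ and has $\mathcal T=O(\delta x^2)$.*

*Proof.* Use (8) with
$$\phi(d,s)=\mathrm{minmod}(d,d+s)=(d+s-s_+)_+-(-d-s_+)_+.$$
The first hidden layer carries $U$ and $s_+$. The second carries $U$ and the two outer ReLUs. Conditions (A1) and (A3) are immediate. Both limiter values in (8) are multiples of $d_j$ by numbers in $[0,1]$, which gives (A2).

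We always have $|\chi_j|\le|s_j|$. Suppose that $|d_j|\ge2|s_j|+\eta$. Then $d_j$ and $d_{j+1}$ have the same sign, and $|d_i|\ge|s_i|$ for $i=j,j+1$. So $\chi_i=(-s_i)_+$ at both indices, or $\chi_i=-(s_i)_+$ at both. In either case, $|\chi_{j+1}-\chi_j|\le\eta$.

At every other index, $|\chi_{j+1}-\chi_j|\le2|s_j|+\eta$, and either $|s_j|\le\eta$ or $|d_j|<3|s_j|$. Lemma 7 and (11) now give $\mathcal T=O(\delta x^2)$. ∎

## 6 Conclusion and further work

The second-order representation of advection in [6] cannot be improved to include conservation and the maximum principle while its width, filter size and sensitivity stay bounded. For two-layer ReLU and $\mathrm{ReLU}^2$ networks with $3\times3$ filters, consistency orders in $(1,2)$ cost about $1+\log p/\log\Lambda$ channels. A third layer removes the dependence on the resolution.

The results are asymptotic, and we have not optimized the constants. They also leave three gaps. For bounded $\Lambda$, the channel bounds differ by a factor $\log^*p$. The consistency bound of Theorem 2 contains a factor $\log p$, and we have not proved a corresponding upper bound on the prediction error. Finally, we impose (A1) and (A2) on every Euler step. Requiring them only for a composition of several steps with shared weights gives a deeper network, to which our lower bound does not apply.

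## Appendix A: The Lipschitz constant of the limiter

*Proof of Lemma 6.* If $k\ge1$ and $l$ is the integer nearest to $k\sqrt2$, then $|k\sqrt2-l|\ge1/(k\sqrt2+l)\ge1/(4k)$. Hence
$$|t_i-t_{i'}|\ge\frac1{4|i-i'|}\qquad(i\ne i').\tag{13}$$

The function $\phi$ is continuous and piecewise affine. It suffices to bound its gradient at points $(d,s)\ne0$ where every projection in (9) is differentiable. Put $r=|d|+2\rho^5|s|$. If $\ell_i>r$, the four projections with index $i$ act as the identity nearby, and their contributions cancel.

Fix $y\in\{\pm s,\pm\rho^5s\}$, and call $i$ *active* if
$$|d+t_iy|\le\ell_i\le r.$$
Among the remaining terms, only active ones contribute to the gradient, and each contributes $O(\rho^5/M)$. It is therefore enough to show that there are at most $10M+1+\log^*p$ active indices.

At most $7M$ indices satisfy $r\rho^{-7}<\ell_i\le r$. Suppose there is another active index. Since $r\le2\rho^5(|d|+|y|)$,
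$$|d|\le2|y|+r\rho^{-7}\le2|y|+(|d|+|y|)/32.$$
Thus $|d|+|y|\le4|y|$ and $r\rho^{-7}\le|y|/8$.

Let $i_0\le nM$ be the largest index with $\ell_{i_0}\le r\rho^{-7}$. Write the active indices up to $i_0$ as $i_0-x$, with $0\le x<nM$. They satisfy
$$|t_{i_0-x}+d/y|\le\tfrac18\,8^{-x/M}.$$
By (13), two consecutive active values $x<x'$ obey
$$x'-x\ge8^{x/M}.$$
Each interval $[lM,(l+1)M)$ therefore contains at most $1+M8^{-l}$ active values. Summing over $0\le l<M$ gives at most $3M$ values below $M^2$.

For $x\ge M^2$, we have
$$x'/M\ge8^{x/M}/M\ge2^{x/M}.$$
These ratios lie between $1$ and $n$, so there are at most $1+\log^*n$ further active values. Since $n\le\log_2p+6\le p$, the required count follows. ∎
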